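# A gap theorem for component-wise robustification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantile-of-Estimators procedure robustifies an estimator with values in a Banach space by taking, coefficient by coefficient, the median of $k$ block estimates. We determine the spaces with an unconditional basis in which this preserves asymptotic normality in norm as $k\to\infty$: they are exactly the spaces of finite cotype. We also find all the possible exponents of convergence. The worst-case error of the component-wise median of $k$ Gaussian vectors has order $k^{-a}$ in some space if and only if $a\in[0,1/3]\cup\{1/2\}$. The main tool is a sharp, dimension-free bound of order $p^{-1/2}+k^{-1/3}$ for $p$-convex norms.

**Keywords:** component-wise median, robust estimator, asymptotic normality, unconditional basis, cotype, $p$-convexity

## 1 Introduction

In this paper we ask in which norms the Quantile-of-Estimators (QoE) procedure of Passeggeri and Reid (2022) preserves asymptotic normality. Their component-wise estimator is defined in every Banach space with an unconditional basis. They show that it is a Lipschitz function of the block estimates, and deduce its limit law for a fixed number $k$ of blocks. However, both a Gaussian limit and robustness to growing contamination call for $k\to\infty$. In this regime their component-wise results cover $\mathbb R^d$, finite-dimensional distributions of processes, and $L_r$ under a moment assumption on the QoE estimator itself.

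The mean of $k$ independent copies of a centred Gaussian vector is $k^{-1/2}$ times as large as one copy, in every norm. For the component-wise median we prove that the geometry of the norm decides the rate.

If the space has finite cotype, the rate is $k^{-1/2}$. Moreover, every asymptotically normal estimator yields a QoE estimator that is asymptotically normal in norm, under a growing number of arbitrary outliers. In every other space the worst-case rate is at best $k^{-1/3}$. The QoE estimator can then fail to be $\sqrt n$-consistent for every choice of $k_n\to\infty$, even with the sample mean of uncontaminated Gaussian data as initial estimator. Every slower polynomial rate occurs in some reflexive space. Wavelet bases of Besov spaces already display three behaviours: $k^{-1/2}$, $k^{-1/3}$, and no uniform rate at all.

Medians of estimators and of random functions have been studied from several directions. Minsker (2015) obtains deviation bounds for the geometric median of estimators in Banach spaces, and Minsker (2019) relates the error of a median of estimators to rates of normal approximation. Swanson (2007) proves a functional limit theorem for the median of Brownian motions. Kuelbs, Kurtz and Zinn (2013) and Kuelbs and Zinn (2011) give sufficient conditions for uniform limit theorems for empirical distribution functions and quantiles of more general processes.

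The closest quantitative work concerns the supremum norm. Bartl and Mendelson (2023) control empirical distribution functions uniformly over a set of Gaussian marginals, and show that the Gaussian width is not the right complexity parameter for this purpose. Dirksen, Mendelson and Stollenwerk (2022) and Dirksen and Strachan (2025) show that a random hyperplane tessellation with accuracy $\delta$ can require $\delta^{-3}$, rather than $\delta^{-2}$, hyperplanes per unit of squared width. The exponent $1/3$ for the supremum norm is the same phenomenon, and our lower bound in that case uses their mechanism. Our positive result for finite cotype rests on the classical principle that marginal moments then control the norm; see Chobanjan and Tarieladze (1977).

To our knowledge, the characterization, the gap, and the existence and exact values of the rates slower than $k^{-1/3}$ are new. The slower rates cannot be seen in the supremum norm. They come from displacing the estimates that lie just below the median by *random signs*, which moves the median upwards at a cost in norm that does not grow with $k$. We treat only medians and Gaussian limits.

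Section 2 contains the definitions and Section 3 the main results. Section 4 states the estimates on which these rest. All proofs are in the Appendix.

## 2 Component-wise medians

Let $\mathbb X$ be a real Banach space with an unconditional basis. We identify a vector with its sequence of coefficients. Absolute values, products, powers, maxima and inequalities are understood coordinate by coordinate. After an equivalent renorming, we assume that $\|\cdot\|$ is a *lattice norm*: $|x|\le|y|$ implies $\|x\|\le\|y\|$. Let $P_J$ be the projection onto the first $J$ coordinates, and put $\|x\|=\sup_J\|P_Jx\|$ for an arbitrary sequence $x$.

We write $\|V\|_{L^q}=(\mathbb E\|V\|^q)^{1/q}$, $|\cdot|_2$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants unless stated otherwise.

The median of $k$ numbers is the middle order statistic, or the average of the two middle ones. For $x_1,\dots,x_k\in\mathbb X$, the vector $\operatorname{med}(x_1,\dots,x_k)$ is formed coordinate by coordinate. At least half of the numbers are as large in modulus as their median. Hence, for any $I\subset\{1,\dots,k\}$ with $|I|\ge3k/4$,
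$$
|\operatorname{med}(x_1,\dots,x_k)|\le\min\Big\{\frac2k\sum_{i=1}^k|x_i|,\ \frac4k\sum_{i\in I}|x_i|\Big\}.\tag{1}
$$
The median commutes with multiplication by real scalars. It therefore commutes with diagonal maps, and with every map $(c_j)\mapsto\sum_jc_jx_j$ in which the $x_j$ have disjoint supports.

For a centred Gaussian vector $Y$ in $\mathbb X$, let $M_k(Y)$ be the median of $k$ independent copies. Let $\sigma=\sqrt{\pi/2}\,\mathbb E|Y|\in\mathbb X$ be the vector of standard deviations. Jensen's inequality and Gaussian concentration give
$$
\|\sigma\|\le\sqrt{\pi/2}\,\mathbb E\|Y\|,\qquad \|Y\|_{L^q}\le\mathbb E\|Y\|+C\sqrt q\,\|\sigma\|.\tag{2}
$$

We call the norm *$p$-convex* if $\|(\sum_i|x_i|^p)^{1/p}\|\le(\sum_i\|x_i\|^p)^{1/p}$ for all finite families, with maxima in place of sums when $p=\infty$. For $p<\infty$ this gives $\|(\mathbb E|V|^p)^{1/p}\|\le\|V\|_{L^p}$. The space has *finite cotype* if it does not contain the spaces $\ell_\infty^N$ with uniformly bounded distortion. Examples are $\ell_p$ and $L_p$ for $p<\infty$.

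We use the following facts from Lindenstrauss and Tzafriri (1979, Sections 1.d and 1.f).

- **(F1)** A $p$-convex norm is $p'$-convex for $1\le p'\le p$.
- **(F2)** If $\mathbb X$ has finite cotype, it is $q$-concave for some $q<\infty$. That is, $\|V\|_{L^q}\le C_{\mathbb X}\|(\mathbb E|V|^q)^{1/q}\|$ for all random vectors $V$.
- **(F3)** Otherwise, for every $N$ there are disjointly supported $x_1,\dots,x_N$ with $\max_j|c_j|\le\|\sum_jc_jx_j\|\le2\max_j|c_j|$ for all scalars $c_j$.

In (F3) the constant $2$ may be replaced by any number larger than $1$, so the $x_j$ can be taken finitely supported. Applying (F3) to $\ker P_J$ places their supports beyond any given index.

## 3 Asymptotic normality and rates of the QoE estimator

Split $n$ i.i.d. observations into $k$ blocks of size $m=\lfloor n/k\rfloor$. An adversary who sees the sample replaces at most $l_n$ observations. An estimator $Z_m$ of $\theta_0\in\mathbb X$ is computed on each block, and the QoE estimator $T_{n,k}$ is the component-wise median of the $k$ results.

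### 3.1 Asymptotic normality

**Assumption 3.1.** For uncontaminated data, $a_m(Z_m-\theta_0)\stackrel d\to Y$ in $\mathbb X$, where $a_m\to\infty$ and $Y$ is centred Gaussian.

Only marginal distributions enter our condition on the number of blocks. Let $Q_{m,j}$ be the quantile function of the $j$-th coordinate of $a_m(Z_m-\theta_0)$, and set
$$
b_{m,j}=\sup_{1/4\le u\le3/4}|Q_{m,j}(u)-\sigma_j\Phi^{-1}(u)|,\qquad b_m=(b_{m,j})_j .
$$

**Lemma 3.2.** *Under Assumption 3.1, $\|b_m\|\to0$.*

In particular, there always exist $k_n\to\infty$ and $l_n\to\infty$ satisfying the conditions in part (a) of the next result.

**Theorem 3.3.** *(a) Let $\mathbb X$ have finite cotype and let Assumption 3.1 hold. Suppose that $k=k_n\to\infty$, $m\to\infty$, $\sqrt k\,\|b_m\|\to0$ and $l_n=o(\sqrt k)$. Then*
$$
\sqrt k\,a_m(T_{n,k}-\theta_0)\stackrel d\to G\quad\text{in }\mathbb X .
$$
*Here $G$ is centred Gaussian with $\mathbb EG_iG_j=\sigma_i\sigma_j\arcsin\rho_{ij}$, where $\rho_{ij}$ are the correlations of $Y$. The covariance is read as zero if $\sigma_i\sigma_j=0$.*

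*(b) Suppose that $\mathbb X$ does not have finite cotype. There is a Gaussian distribution on $\mathbb X$ with mean $\theta_0$ such that, when $Z_m$ is the sample mean and $l_n=0$,*
$$
\mathbb P\Big(\sqrt n\,\|T_{n,k_n}-\theta_0\|\ge c\,k_n^{1/6}/\log^2k_n\Big)\to1
$$
*for every sequence $k_n\le n$ with $k_n\to\infty$.*

**Example 3.4** (Sample mean). Let $\mathbb X$ have finite cotype, and let the observation $X$ satisfy the central limit theorem in $\mathbb X$. Put $\tau_j=\mathbb E|X_j-\theta_{0,j}|^3/\sigma_j^2$, with $0/0=0$, and assume $\|\tau\|<\infty$. Then $b_{m,j}\le C\tau_j/\sqrt m$. This follows from the Berry–Esseen theorem if $\tau_j\le\sigma_j\sqrt m/8$, and from Chebyshev's inequality otherwise. Hence any $k_n\to\infty$ with $k_n=o(\sqrt n)$ is admissible, and $o(n^{1/4})$ outliers can be tolerated. This is the level obtained by Passeggeri and Reid in $\mathbb R^d$.

**Remark 3.5.** Part (b) also holds for the point-wise median in $C[0,1]$. In its proof, replace the vectors in (F3) by continuous bumps with disjoint supports.

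### 3.2 Rates

Define the worst-case error of the median by
$$
r_k(\mathbb X)=\sup\big\{\mathbb E\|M_k(Y)\|:\ Y\text{ centred Gaussian in }\mathbb X,\ \mathbb E\|Y\|\le1\big\}.
$$
We always have
$$
k^{-1/2}\le r_k(\mathbb X)\le2.\tag{3}
$$
The upper bound follows from (1). For the lower bound, $M_k(Y)$ is the sample mean plus the median of the residuals. The latter is symmetric and independent of the sample mean, so Jensen's inequality applies.

**Theorem 3.6** (Gap). *If $\mathbb X$ has finite cotype, then $r_k(\mathbb X)\le C_{\mathbb X}k^{-1/2}$ for all $k$. Otherwise $r_k(\mathbb X)\ge ck^{-1/3}$ for all $k$.*

The next theorem is our main estimate. We write $c_0(\ell_p)$ for the $c_0$-sum of copies of $\ell_p$, read as $c_0$ when $p=\infty$. Its norm is $p$-convex.

**Theorem 3.7.** *Let $1\le p\le\infty$ and let the norm of $\mathbb X$ be $p$-convex. For every centred Gaussian $Y$, every $k$ and every $q\ge1$,*
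$$
\|M_k(Y)\|_{L^q}\le Cq\,\big(p^{-1/2}+k^{-1/3}\big)\,\mathbb E\|Y\| .
$$
*The dependence on $p$ and $k$ is sharp, since $r_k(c_0(\ell_p))\ge c\,(p^{-1/2}+k^{-1/3})$.*

There are no further gaps.

**Theorem 3.8.** *Let $(\eta_k)$ be non-increasing, with $\eta_1=1$ and $k^{1/3}\eta_k$ non-decreasing. There is a reflexive space $\mathbb X$ with an unconditional basis such that $c\eta_k\le r_k(\mathbb X)\le C\eta_k$ for all $k$.*

Combining (3) with Theorems 3.6 and 3.8 gives the list of exponents.

**Corollary 3.9.** *There is a space $\mathbb X$ with $r_k(\mathbb X)\asymp k^{-a}$ if and only if $a\in[0,1/3]\cup\{1/2\}$.*

**Example 3.10** (Wavelet coefficients). Up to equivalence of norms and a rescaling of coordinates, a sufficiently regular wavelet basis identifies the periodic Besov space $B^s_{p,q}$ with the $\ell_q$-sum of the spaces $\ell_p^{2^i}$. For $q=\infty$ we take the closed span of the wavelets, which is the $c_0$-sum. With constants depending on the space,
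$$
r_k(B^s_{p,q})\asymp\begin{cases}k^{-1/2},&p<\infty,\ q<\infty,\\ k^{-1/3},&p=\infty,\\ 1,&p<\infty,\ q=\infty.\end{cases}
$$

**Remark 3.11.** The last case expresses a lack of uniformity in $Y$. For each fixed $Y$ in any of our spaces, $\mathbb E\|M_k(Y)\|\to0$. Indeed, (1) bounds the contribution of the coordinates beyond $J$ by $2\mathbb E\|Y-P_JY\|$.

## 4 Lower bounds, stability, and rescaling

All our lower bounds come from one construction.

**Lemma 4.1.** *Let $k_0\in\mathbb N$, $1\le p<\infty$, $1\le D\le\infty$, and*
$$
k_0^{-1/3}\le\eta\le\min\{p^{-1/2},(D^2/k_0)^{1/3}\}.
$$
*There are finite sets $\mathcal U,\mathcal V$ and a centred Gaussian vector $Y$ in $\mathbb R^{\mathcal U\times\mathcal V}$ with the following property. In the norm*
$$
\|f\|=\max\Big\{\max_{U\in\mathcal U}\Big(\frac1{|\mathcal V|}\sum_{v\in\mathcal V}|f(U,v)|^p\Big)^{1/p},\ \frac{\|f\|_\infty}D\Big\}\tag{4}
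$$
*we have $\mathbb E\|Y\|\le3$ and, for $k_0\le k\le2k_0$,*
$$
\mathbb P\big(\|M_k(Y)\|\ge\eta/80\big)\ge1-C\exp(-ck_0^{1/3}).
$$

The upper bounds start from a deterministic inequality. It says that a perturbation can move the median of a nearly Gaussian sample only if it is large near the median, at some scale.

Fix $\varepsilon\in(0,1]$. Let $\mathcal H$ consist of the numbers $2^{-i}\in[\varepsilon,1]$ and the symbol $\infty$. For $\xi,R\in\mathbb R^k$ put
$$
\omega_i^h=\frac1{kh}\min\Big\{1,\frac{h^2}{\xi_i^2}\Big\}\quad(h\ne\infty),\qquad\omega_i^\infty=\frac1k,\qquad N_h(\xi,R)=\Big(\sum_{i=1}^k\omega_i^hR_i^2\Big)^{1/2}.
$$
Let $A(\xi)=1+k^{-1}\sum_i|\xi_i|$. Let $\Delta(\xi)$ be the supremum distance between $\Phi$ and the empirical distribution function of $\xi_1,\dots,\xi_k$.

**Lemma 4.2.** *For all $a\in\mathbb R$ and $\xi,R\in\mathbb R^k$,*
$$
|\operatorname{med}(a\xi_1+R_1,\dots,a\xi_k+R_k)|\le80A(\xi)\Big(|a|\Delta(\xi)+|a|\varepsilon+\max_{h\in\mathcal H}N_h(\xi,R)\Big).
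$$

In the remainder of this section $\mathbb X=\mathbb R^J$. We represent $Y_j=\langle g,t_j\rangle$, where $g$ is a standard Gaussian vector in a Euclidean space. Let $\mathcal N(\mathcal T,\delta)$ be the largest size of a subset of $\mathcal T$ whose mutual Euclidean distances exceed $\delta$.

**Proposition 4.3.** *Let $q\ge1$, $\varepsilon\in(0,1]$ and $\max\{2q,\varepsilon^{-2}\}\le p\le k\varepsilon$. Let the norm be $p$-convex, with $\|(1,\dots,1)\|\le1$. Suppose that $|t_j|_2\le1$ for all $j$, that $\mathbb E\|Y\|\le\varepsilon\sqrt p$, and that $\mathcal T=\{t_1,\dots,t_J\}$ satisfies*
$$
\log\mathcal N(\mathcal T,\delta)\le\kappa\,p\varepsilon^2/\delta^2\qquad(\varepsilon\le\delta\le1).
$$
*Then $\|M_k(Y)\|_{L^q}\le C_\kappa\sqrt q\,\varepsilon$.*

For the supremum norm, the entropy hypothesis is supplied by Sudakov's inequality. This gives the following.

**Corollary 4.4.** *If a lattice norm satisfies $\|f\|_\infty/D\le\|f\|\le\|f\|_\infty$ for all $f$, then $\|M_k(Y)\|_{L^2}\le C(D^2/k)^{1/3}\,\mathbb E\|Y\|$.*

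A general lattice norm gives no control of the entropy of $\mathcal T$. For a $p$-convex norm, however, a rescaling of the coordinates restores Sudakov's bound down to the scale $p^{-1/2}$.

**Lemma 4.5.** *Let the norm be $p$-convex with $2\le p<\infty$. Suppose that $\mathbb E\|Y\|=1$ and that all $t_j\ne0$. There is $\mu\in(0,\infty)^J$ with $\|\mu\|\le220$ such that $\mathcal T'=\{t_j/\mu_j:j\le J\}$ lies in the Euclidean unit ball and*
$$
\log\mathcal N(\mathcal T',\delta)\le C/\delta^2\qquad(\delta\ge p^{-1/2}).
$$

## 5 Appendix

We use without further reference Gaussian concentration and the inequalities of Hoeffding, Khintchine, McDiarmid and Dvoretzky–Kiefer–Wolfowitz (DKW). We also use Sudakov's inequality in the form
$$
\delta\sqrt{\log\mathcal N(\mathcal T,\delta)}\le C\,\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle .
$$
The proofs of Section 4 do not depend on Section 3.

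### Proofs of Section 3.1

*Proof of Lemma 3.2.* By Skorokhod's theorem we may write $a_m(Z_m-\theta_0)=Y+H_m$ with $\|H_m\|\to0$ almost surely. Put $v_m=\mathbb E[\,|H_m|\mathbf 1_{\{\|H_m\|\le1\}}]$. Then $\|v_m\|\to0$ by Jensen's inequality and dominated convergence.

Fix $\delta\in(0,1/16)$. For large $m$ we have $\mathbb P(\|H_m\|>1)\le\delta$. Markov's inequality then gives $\mathbb P(|H_{m,j}|>v_{m,j}/\delta)\le2\delta$ for every $j$. Hence, for $u\in[1/4,3/4]$,
$$
\sigma_j\Phi^{-1}(u-2\delta)-v_{m,j}/\delta\le Q_{m,j}(u)\le\sigma_j\Phi^{-1}(u+2\delta)+v_{m,j}/\delta .
$$
Thus $b_m\le C\delta\sigma+v_m/\delta$. Let $m\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 3.3(a).* Put $M=a_m(T_{n,k}-\theta_0)$. Let $W_1,\dots,W_k$ be the centred and scaled block estimates before contamination. Enlarging the probability space, write $W_{ij}=Q_{m,j}(U_{ij})$, where each $U_{ij}$ is uniform and the arrays $(U_{ij})_j$ are independent for different $i$. Let $\Delta_j$ be the Kolmogorov distance between the empirical law of $U_{1j},\dots,U_{kj}$ and the uniform law. Put $\lambda=(l_n+1)/k$, and take $n$ so large that $\lambda\le1/8$.

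The number $M_j$ lies between two order statistics of $W_{1j},\dots,W_{kj}$ whose ranks are within $l_n+1$ of $k/2$. The corresponding uniform order statistics are within $\Delta_j+\lambda$ of $1/2$. Since $|\Phi^{-1}(u)|\le3|u-1/2|$ on $[1/4,3/4]$,
$$
|M_j|\le b_{m,j}+3\sigma_j(\Delta_j+\lambda)\qquad\text{on }\{\Delta_j\le1/8\}.\tag{5}
$$

We treat the other coordinates as follows. Choose $L$ with $\mathbb P(\|W_i\|>L)\le1/8$ for all $m$. With probability tending to one, at least $3k/4$ blocks are uncontaminated and satisfy $\|W_i\|\le L$. On this event (1) gives, for all $j$,
$$
|M_j|\mathbf 1_{\{\Delta_j>1/8\}}\le B_j:=\frac4k\sum_{i=1}^k|W_{ij}|\,\mathbf 1_{\{\|W_i\|\le L\}}\mathbf 1_{\{\Delta_j>1/8\}}.
$$
The DKW inequality for the other $k-1$ blocks gives $\mathbb P(\Delta_j>1/8\mid W_i)\le2e^{-ck}$ for large $k$. Applying (F2) to the $i$-th summand conditionally on $W_i$, we get
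$$
\mathbb E\|B\|\le4C_{\mathbb X}L(2e^{-ck})^{1/q}=o(k^{-1/2}).
$$

The DKW inequality also gives $\|\Delta_j\|_{L^q}\le C\sqrt{q/k}$. By (F2),
$$
\sqrt k\,\mathbb E\big\|(\sigma_j\Delta_j\mathbf 1_{\{j>J\}})_j\big\|\le CC_{\mathbb X}\sqrt q\,\|\sigma-P_J\sigma\| .
$$
The right side tends to zero as $J\to\infty$, because $\sigma\in\mathbb X$. Since also $\sqrt k(\|b_m\|+\lambda)\to0$, we conclude that
$$
\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P\big(\sqrt k\,\|M-P_JM\|>\delta\big)=0\qquad\text{for all }\delta>0.\tag{6}
$$

Finite-dimensional convergence follows by the usual counting argument, as in Passeggeri and Reid (2022, Section 3.1). If $\sigma_j=0$, then $\sqrt kM_j\to0$ in probability by (5). If $\sigma_j>0$, then $b_{m,j}=o(k^{-1/2})$ gives
$$
\mathbb P(W_{1j}\le x/\sqrt k)=\frac12+\frac{x}{\sigma_j\sqrt{2\pi k}}+o(k^{-1/2}).
$$
The event $\{\sqrt kM_j\le x\}$ lies between the two events
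$$
\Big\{\#\{i:W_{ij}\le x/\sqrt k\}\ge k/2\pm(l_n+1)\Big\}.
$$
Apply the Lindeberg theorem jointly to finitely many of these counts. The covariances of the indicators tend to $\operatorname{Cov}(\mathbf 1_{\{Y_j\le0\}},\mathbf 1_{\{Y_{j'}\le0\}})=\arcsin(\rho_{jj'})/(2\pi)$. Hence $\sqrt kP_JM$ has the stated Gaussian limit for every $J$. Together with (6), this gives tightness in $\mathbb X$ and identifies the limit. ∎

*Proof of Theorem 3.3(b).* For each $i\ge1$ apply Lemma 4.1 with $k_0=2^i$, $p=D=1$ and $\eta=k_0^{-1/3}$. The norm (4) is then the supremum norm. Use (F3) to map the resulting vector to a Gaussian vector $Y^{(i)}$ in $\mathbb X$ with $\mathbb E\|Y^{(i)}\|\le6$. Choose the $Y^{(i)}$ independent and with disjoint supports.

The series $Y=\sum_ii^{-2}Y^{(i)}$ converges almost surely and is centred Gaussian. For $2^i\le k<2^{i+1}$,
$$
\|M_k(Y)\|\ge i^{-2}\|M_k(Y^{(i)})\|\ge ck^{-1/3}/\log^2k
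$$
with probability tending to one as $k\to\infty$. If the observations have the law of $\theta_0+Y$, then $\sqrt m(T_{n,k}-\theta_0)$ has the law of $M_k(Y)$. The claim follows from $n\ge km$. ∎

### Proofs of Section 3.2

In each lower bound below, (3) covers the values of $k$ below an absolute constant. We may therefore assume that the probability in Lemma 4.1 is at least $1/2$.

*Proof of Theorem 3.6.* By Chernoff's bound, the median of $k$ standard normal variables exceeds $x>0$ with probability at most
$$
\big(4\Phi(x)(1-\Phi(x))\big)^{k/2}\le e^{-kx^2/4}.
$$
Hence $(\mathbb E|M_k(Y)|^q)^{1/q}\le C\sqrt{q/k}\,\sigma$. The first statement follows from (F2) and (2). The second follows from (F3) and Lemma 4.1 with $k_0=k$, $p=D=1$ and $\eta=k^{-1/3}$. ∎

*Proof of Theorem 3.7.* By monotone convergence we may assume $\mathbb X=\mathbb R^J$. We discard the coordinates with $t_j=0$ and normalize $\mathbb E\|Y\|=1$. By (F1) we may replace $p$ by $\min\{p,k^{2/3}\}$. It thus suffices to prove the bound $Cq\,p^{-1/2}$ when $p\le k^{2/3}$.

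If $p<2q$, this follows from (1) and (2). Otherwise take $\mu$ from Lemma 4.5 and put
$$
\|f\|'=\|\mu f\|/220,\qquad Y'=Y/\mu,\qquad\varepsilon=p^{-1/2}.
$$
The new norm is $p$-convex and $\|(1,\dots,1)\|'\le1$. Also $\mathbb E\|Y'\|'\le1=\varepsilon\sqrt p$ and $\varepsilon^{-2}=p\le k\varepsilon$. Proposition 4.3 applies with an absolute constant $\kappa$. Since $\|M_k(Y)\|=220\|M_k(Y')\|'$, the upper bound follows.

The space $c_0(\ell_p)$ does not have finite cotype, so $r_k\ge ck^{-1/3}$ by Theorem 3.6. If $p^{-1/2}\ge k^{-1/3}$, apply Lemma 4.1 with $k_0=k$, $D=\infty$ and $\eta=p^{-1/2}$. Up to a scalar factor, (4) is then the norm of a coordinate subspace of $c_0(\ell_p)$. Hence $r_k\ge cp^{-1/2}$. ∎

*Proof of Theorem 3.8.* The hypotheses give $k^{-1/3}\le\eta_k\le1$. For $i\ge0$, let $\mathbb X_i$ be the space of Lemma 4.1 with
$$
k_0=2^i,\qquad\eta=\eta_{k_0},\qquad p=\eta^{-2},\qquad D=(k_0\eta^3)^{1/2}.
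$$
Let $\mathbb X$ be the $\ell_2$-sum of these finite-dimensional spaces. It is reflexive, and its unit vectors form an unconditional basis. For $k_0\le k<2k_0$, Lemma 4.1 gives $r_k(\mathbb X)\ge c\eta_{k_0}\ge c\eta_k$.

For the upper bound, let $Y=(Y^{(i)})_i$ be any centred Gaussian vector in $\mathbb X$. The norm (4) is $p$-convex, being a maximum of $p$-convex seminorms. It also satisfies the hypothesis of Corollary 4.4. If $k\le k_0=2^i$, we use Theorem 3.7 and
$$
p^{-1/2}+k^{-1/3}=\eta_{k_0}+k^{-1/3}\le2\eta_k .
$$
If $k>k_0$, we use Corollary 4.4 and
$$
(D^2/k)^{1/3}=(k_0/k)^{1/3}\eta_{k_0}\le\eta_k .
$$
In both cases $\|M_k(Y^{(i)})\|_{L^2}\le C\eta_k\,\mathbb E\|Y^{(i)}\|$. By Minkowski's inequality,
$$
\mathbb E\|M_k(Y)\|^2\le C\eta_k^2\sum_i\big(\mathbb E\|Y^{(i)}\|\big)^2\le C\eta_k^2\,(\mathbb E\|Y\|)^2 .
$$
This proves the upper bound. ∎

*Proof of the claims in Example 3.10.* If $p,q<\infty$, the space has finite cotype. If $p=\infty$ it does not, so $r_k\ge ck^{-1/3}$. For $p=q=\infty$ the matching upper bound is Theorem 3.7. For $p=\infty$ and $q<\infty$, apply Theorem 3.7 to each level and sum the $q$-th powers, as in the last display. If $p<\infty=q$, the space contains every $\ell_\infty^N(\ell_p^{N'})$ as a coordinate subspace. The proof of Theorem 3.7 then gives $r_k\ge cp^{-1/2}$. ∎

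### Proofs of Section 4

*Proof of Lemma 4.1.* We may assume that $k_0$ is large, since otherwise the probability bound is vacuous. Put $\delta=\eta/10$, $\nu=\lfloor k_0\delta\rfloor$ and $d=100k_0$. Let
$$
\mathcal V=\{v\in\{-1,1\}^\nu:\ v_1+\dots+v_\nu\ge0\}.
$$
Let $\mathcal U$ be a finite $(128\sqrt\nu)^{-1}$-net of the unit ball of the $d\times\nu$ matrices, in the operator norm. With independent standard Gaussian $\zeta\in\mathbb R$ and $g\in\mathbb R^d$, define
$$
Y(U,v)=\zeta+8\delta d^{-1/2}\langle g,Uv\rangle .
$$
The set $\mathcal V$ contains at least half of the cube, and $|U^\top g|_2\le|g|_2$. The Khintchine and Cauchy–Schwarz inequalities therefore give
$$
\|Y\|\le|\zeta|+8\delta\max\{2\sqrt p,\sqrt\nu/D\}\,d^{-1/2}|g|_2\le|\zeta|+2d^{-1/2}|g|_2,
$$
where the second step uses the two upper bounds on $\eta$. Thus $\mathbb E\|Y\|\le3$.

Take $k$ independent copies $(\zeta_i,g_i)$, and let $\Gamma$ be the $k\times d$ matrix with rows $d^{-1/2}g_i$. Consider the following events:

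1. all $k$ singular values of $\Gamma$ lie in $[1/2,2]$;
2. at least $\nu$ of the $\zeta_i$ lie in $[-3\delta,0]$;
3. at least $k/2-0.15k\delta$ of the $\zeta_i$ are at least $\delta/4$.

The first fails with probability at most $2e^{-cd}$. Indeed, the singular values of a standard Gaussian $k\times d$ matrix lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $\delta\le1/10$, we have $\mathbb P(-3\delta\le\zeta\le0)\ge1.1\delta$ and $\mathbb P(\zeta\ge\delta/4)\ge1/2-0.1\delta$. By Hoeffding's inequality, each of the other two events fails with probability at most $e^{-ck\delta^2}$. Note that $k\delta^2\ge k_0^{1/3}/100$.

Suppose that all three events occur, and let $i_1,\dots,i_\nu$ be distinct indices given by the second. The matrix $\Gamma$ has a right inverse of norm at most $2$. So there is a matrix $U_0$ of norm at most $1$ such that the $h$-th column of $\Gamma U_0$ is one half of the $i_h$-th unit vector. At $(U_0,v)$, the $i$-th copy of $Y$ equals $\zeta_i+4\delta v_h$ if $i=i_h$, and equals $\zeta_i$ for all other $i$.

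For every $v\in\mathcal V$, the number of these values that are at least $\delta/4$ is therefore at least
$$
k/2-0.15k\delta+\nu/2\ge k/2+0.1k\delta-1/2>k/2 .
$$
So their median is at least $\delta/4$. Replacing $U_0$ by a nearest $U\in\mathcal U$ changes each value by at most $\delta/8$. Hence $M_k(Y)(U,v)\ge\delta/8=\eta/80$ for all $v\in\mathcal V$. ∎

*Proof of Lemma 4.2.* The quantities $A,\Delta,N_h$ do not change when $\xi$ or $R$ changes sign. So we may assume that $a\ge0$ and that the median $x$ is positive.

By (1), $x\le2aA+2N_\infty$. If $x\ge4aA$, this gives $x\le4N_\infty$. Otherwise $z=x/(4aA)$ lies in $(0,1)$, and the claim is immediate if $z\le20\Delta+2\varepsilon$.

In the remaining case choose $h\in\mathcal H$ with $z/2<h\le z$. Then $\Delta<h/10$. Since $\Phi(h)\ge1/2+h/3$, at least $k(1/2+h/5)$ indices satisfy $\xi_i\le h$. At least $k/2$ indices satisfy $a\xi_i+R_i\ge x\ge2ah$. So at least $kh/5$ indices satisfy both, and for each of them
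$$
R_i\ge a(2h-\xi_i)\ge a\max\{h,|\xi_i|\}.
$$
Each such index contributes at least $a^2h/k$ to $N_h^2$. Thus $N_h\ge ah/\sqrt5$, and $x<8Aah\le18AN_h$. ∎

*Proof of Proposition 4.3.* In this proof constants may depend on $\kappa$. The hypotheses imply $k\varepsilon^3\ge1$. We may assume that all $t_j\ne0$, and we write $\hat t=t/|t|_2$. Let $g_1,\dots,g_k$ generate the $k$ copies of $Y$.

Let $S$ be a maximal subset of $\mathcal T$ with mutual distances exceeding $\varepsilon$, so that $|S|\le e^{\kappa p}$. For $s\in S$ put $\xi^s=(\langle g_i,\hat s\rangle)_{i\le k}$. For each $j$ choose $s(j)\in S$ within distance $\varepsilon$ of $t_j$, and decompose
$$
t_j=a_j\widehat{s(j)}+e_j,\qquad e_j\perp s(j).
$$
Then $|e_j|_2\le\varepsilon$ and $|a_j|\le\min\{1,|s(j)|_2+\varepsilon\}$.

Let $R_i^s\in\mathbb R^J$ have coordinates $\langle g_i,e_j\rangle\mathbf 1_{\{s(j)=s\}}$. With the weights $\omega_i^h$ computed from $\xi^s$, define the vectors
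$$
N^{s,h}=\Big(\sum_{i=1}^k\omega_i^h(R_i^s)^2\Big)^{1/2},\qquad N^*=\max_{s\in S,\,h\in\mathcal H}N^{s,h}.
$$
Put also $A^*=\max_{s\in S}A(\xi^s)$ and $\Delta^*=\max_{s\in S}|s|_2\Delta(\xi^s)$. Applying Lemma 4.2 to each coordinate and using $\|(1,\dots,1)\|\le1$, we obtain
$$
\|M_k(Y)\|\le80A^*\big(\Delta^*+2\varepsilon+\|N^*\|\big).\tag{7}
$$

*Step 1: the factor $A^*$.* The function $A$ is $k^{-1/2}$-Lipschitz, $\mathbb EA(\xi^s)\le2$, and $p\le k$. Hence $\|A(\xi^s)\|_{L^p}\le C$, and so $\|A^*\|_{L^p}\le C|S|^{1/p}\le C$.

*Step 2: the term $N^*$.* Fix $s$ and $h$, and write $\omega_i=\omega_i^h$. The vectors $R_1^s,\dots,R_k^s$ are i.i.d. Gaussian and independent of $\xi^s$. The vector $R_1^s$ is a coordinate projection of the conditional expectation of the first copy of $Y$, given the component of $g_1$ orthogonal to $s$. Hence $\mathbb E\|R_1^s\|\le\varepsilon\sqrt p$. Its standard deviations are at most $\varepsilon$, so (2) gives
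$$
\|R_1^s\|_{L^p}\le C\varepsilon\sqrt p .
$$

Let $z_1,\dots,z_k$ be further independent standard normal variables, and put $\gamma_p=\|z_1\|_{L^p}\ge c\sqrt p$. Coordinate by coordinate,
$$
N^{s,h}=\gamma_p^{-1}\Big(\mathbb E_z\Big|\sum_iz_i\sqrt{\omega_i}\,R_i^s\Big|^p\Big)^{1/p}.
$$
Given $z$ and $\xi^s$, the inner sum has the law of $V^{1/2}R_1^s$, where $V=\sum_i\omega_iz_i^2$. By $p$-convexity,
$$
\|N^{s,h}\|_{L^p}\le\gamma_p^{-1}\|V^{1/2}\|_{L^p}\|R_1^s\|_{L^p}\le C\varepsilon\,\|V^{1/2}\|_{L^p}.
$$

The weights are independent and satisfy $\omega_i\le1/(k\varepsilon)\le1/p$. They also satisfy $\mathbb E\omega_i\le2/k$, because $\int_{\mathbb R}\min\{1,h^2/x^2\}\,dx=4h$ and the normal density is below $1/2$. We use $v^{1/2}\le e^{v/4}$ for $v\ge0$ and $(1-u)^{-1/2}\le1+u$ for $0\le u\le1/2$. These give
$$
\mathbb EV^{p/2}\le\mathbb Ee^{pV/4}=\prod_{i=1}^k\mathbb E(1-p\omega_i/2)^{-1/2}\le(1+p/k)^k\le e^p .
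$$
Thus $\|N^{s,h}\|_{L^p}\le C\varepsilon$.

There are at most $e^{Cp}$ pairs $(s,h)$, and $N^*\le(\sum_{s,h}(N^{s,h})^p)^{1/p}$. A second use of $p$-convexity gives $\|N^*\|_{L^p}\le C\varepsilon$.

*Step 3: the term $\Delta^*$.* Put $f_{t,x}(g)=|t|_2\mathbf 1_{\{\langle g,\hat t\rangle\le x\}}$ and $f_{0,x}=0$. We claim that, for $s,t$ in the unit ball,
$$
\mathbb E(f_{s,x}-f_{t,x})^2\le C|s-t|_2.\tag{8}
$$
This is clear if $s$ or $t$ is zero. Otherwise put $u=(\hat s+\hat t)/2$ and $w=(\hat s-\hat t)/2$. The two indicators can differ only if $|\langle g,u\rangle-x|\le|\langle g,w\rangle|$. Since $u\perp w$ and $|u|_2^2+|w|_2^2=1$, this event has probability at most $C|w|_2$. Now (8) follows from $|t|_2|\hat s-\hat t|_2\le2|s-t|_2$.

Restricting $x$ to the points with $\Phi(x)\in\varepsilon\mathbb Z$ changes $\Delta^*$ by at most $\varepsilon$. Choose $L$ with $1/2<2^L\varepsilon\le1$. For $0\le i\le L$, let $S_i$ be a maximal subset of $\mathcal T$ with mutual distances exceeding $2^i\varepsilon$, where $S_0=S$. Link each point of $S_i$ to a nearest point of $S_{i+1}$, and each point of $S_L$ to $0$.

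At level $i$ the links give at most $|S_i|/\varepsilon$ differences $f_{s,x}-f_{t,x}$. They are bounded by $1$, and by (8) their second moments are at most $C2^i\varepsilon$. Put $H_i=\kappa p4^{-i}+\log(2/\varepsilon)$. Bernstein's maximal inequality, summed over the levels, gives
$$
\begin{aligned}
\mathbb E\Delta^*&\le\varepsilon+C\sum_{i=0}^L\Big(\sqrt{\frac{2^i\varepsilon H_i}k}+\frac{H_i}k\Big)\\
&\le\varepsilon+C\Big(\sqrt{\frac{p\varepsilon}k}+\sqrt{\frac{\log(2/\varepsilon)}k}+\frac pk+\frac{\log^2(2/\varepsilon)}k\Big)\le C\varepsilon .
\end{aligned}
$$
The last step uses $p\le k\varepsilon$ and $k\varepsilon^3\ge1$. Changing one $g_i$ changes $\Delta^*$ by at most $1/k$. McDiarmid's inequality therefore gives
$$
\|\Delta^*\|_{L^{2q}}\le C\varepsilon+C\sqrt{q/k}\le C\sqrt q\,\varepsilon .
$$

Since $2q\le p$, the result follows from (7), the three steps and the Cauchy–Schwarz inequality. ∎

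*Proof of Corollary 4.4.* Normalize $\mathbb E\|Y\|=1$ and put $\varepsilon=(D^2/k)^{1/3}$. If $\varepsilon\ge1/2$, use (1) and (2).

Otherwise put $Y'=Y/(1+\sigma)$ and $p=k\varepsilon=D^2\varepsilon^{-2}$, so that $p\ge\varepsilon^{-2}\ge4$. The coordinates of $Y'$ have variance at most $1$, and $\mathbb E\|Y'\|_\infty\le D=\varepsilon\sqrt p$. By Sudakov's inequality, Proposition 4.3 applies to $Y'$ with the supremum norm and $q=2$. Finally, by (2),
$$
\|M_k(Y)\|\le\|1+\sigma\|\,\|M_k(Y')\|_\infty\le3\|M_k(Y')\|_\infty ,
$$
which proves the claim. ∎

*Proof of Lemma 4.5.* We use a Gaussian shift, as in the standard proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). Put $\varepsilon=p^{-1/2}$, and let $B_2$ be the Euclidean unit ball.

The seminorm $\psi(z)=\|(\langle z,t_j\rangle)_j\|$ is the support function of a symmetric compact convex set $K$, and $\mathbb E\psi(g)=1$. In particular $K\subset\sqrt{\pi/2}\,B_2$. Define
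$$
\lambda=\big(\mathbb E\,|Y|^p\mathbf 1_{\{\|Y\|\le5\}}\big)^{1/p}.
$$
Its coordinates are positive, and $\|\lambda\|\le5$ by $p$-convexity.

Fix $j$, and fix $z$ with $\psi(z)+\varepsilon|z|_2\le1$ and $\langle z,t_j\rangle\ge0$. Let $\gamma$ be the law of $g$. By Markov's inequality, the set
$$
F=\{y:\ \psi(y)\le4,\ \langle y,t_j\rangle\ge0\}
$$
has $\gamma(F)\ge1/4$. The density of $g+z$ with respect to $\gamma$ has second moment $e^{|z|_2^2}\le e^p$. By the Cauchy–Schwarz inequality,
$$
\gamma(F+z)\ge\gamma(F)^2e^{-p}\ge e^{-p}/16 .
$$
On $F+z$ we have $\psi\le5$ and $\langle\cdot,t_j\rangle\ge\langle z,t_j\rangle$. Since $p\ge2$,
$$
\lambda_j\ge e^{-1}16^{-1/p}\langle z,t_j\rangle\ge\langle z,t_j\rangle/11 .
$$

The function $\psi+\varepsilon|\cdot|_2$ is the support function of $K+\varepsilon B_2$. We have thus shown that $t_j\in11\lambda_j(K+\varepsilon B_2)$. With $\mu=44\lambda$ we get $\|\mu\|\le220$ and
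$$
\mathcal T'\subset\tfrac14(K+\varepsilon B_2)\subset B_2 .
$$
For $\delta\ge\varepsilon$ this gives $\mathcal N(\mathcal T',\delta)\le\mathcal N(K/4,\delta/2)$. Sudakov's inequality for $K$ completes the proof. ∎

## References

Bartl, D. and S. Mendelson (2023). Empirical approximation of the gaussian distribution in $\mathbb R^d$. arXiv:2309.02013.

Chobanjan, S. A. and V. I. Tarieladze (1977). Gaussian characterizations of certain Banach spaces. *Journal of Multivariate Analysis* 7, 183–203.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume I. North-Holland.

Dirksen, S., S. Mendelson, and A. Stollenwerk (2022). Sharp estimates on random hyperplane tessellations. *SIAM Journal on Mathematics of Data Science* 4, 1396–1419.

Dirksen, S. and N. Q. D. Strachan (2025). A resolution of the Gaussian hyperplane tessellation conjecture on the sphere. arXiv:2508.05194.

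Kuelbs, J., T. Kurtz, and J. Zinn (2013). A CLT for empirical processes involving time-dependent data. *Annals of Probability* 41, 785–816.

Kuelbs, J. and J. Zinn (2011). Empirical quantile CLTs for time dependent data. arXiv:1111.4591.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lindenstrauss, J. and L. Tzafriri (1979). *Classical Banach Spaces II: Function Spaces*. Springer.

Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21, 2308–2335.

Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. *Electronic Journal of Statistics* 13, 5213–5252.

Passeggeri, R. and N. Reid (2022). A universal robustification procedure. arXiv:2206.06998.

Swanson, J. (2007). Weak convergence of the scaled median of independent Brownian motions. *Probability Theory and Related Fields* 138, 269–304.
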